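\documentclass[10pt]{article}
\usepackage[papersize={19cm,25cm},body={15cm,21cm},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\rank}{rank}

\title{Expressive Power of Tucker Network: A Proof in One Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor decompositions make it possible to compare deep and shallow networks through ranks. Liu, Pan and Ng showed that almost every Tucker network needs an exponentially wide shallow network to reproduce it. This paper proves their theorem in two short paragraphs, with no lemmas. We move all the weights along one fixed direction. From every starting point, one minor of the coefficient tensor then becomes a nonzero polynomial in a single variable, and Fubini's theorem gives the result. The proof uses no Kronecker products, no rank condition on the factor matrices, and no theorem on zero sets of multivariate polynomials.
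\end{abstract}

\section{Introduction}

Deep neural networks are widely used in vision, speech and language processing, and a basic theoretical question is how large a shallow network must be to compute the same function as a deep one. For networks with product pooling, this is a question about tensors. An architecture corresponds to a tensor format, and the width of a shallow network corresponds to the CP rank.

Several formats have been studied in this way. Cohen et al.\ \cite{cohen} proved that almost every hierarchical Tucker network has exponentially large CP rank, and Bentkamp et al.\ \cite{bentkamp} simplified and formalized their proof. Khrulkov et al.\ \cite{khrulkov} obtained the corresponding theorem for tensor trains, and Levine et al.\ \cite{levine} bounded matricization ranks by cuts in a tensor network. These works find a choice of weights that gives large rank, called a witness. They then pass to almost all weights by a general theorem on the measure of algebraic sets. Liu et al.\ \cite{liu} introduced the Tucker network and proved its expressive power theorem. They factor a matricization through Kronecker products, transfer its rank to the core, and apply the theorem that a nonzero multivariate polynomial vanishes only on a null set \cite{caron}.

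Our contribution is a simpler proof of the theorem of Liu et al. The idea is to use the witness as a \emph{direction}. On any line in this direction, the entries of the tensor are polynomials in one variable, and the witness supplies their top-degree coefficients. Hence each such line contains only finitely many exceptional weights.

Section 2 fixes the notation. Section 3 states the theorem and compares our proof with earlier ones, Section 4 gives an example, and Section 5 concludes. The complete proofs are in the appendix.

\section{Tensor Decomposition}

All tensors are real and of order $N\geq 2$. We write $[k]=\{1,\dots,k\}$, and $A_{\mathbf d}$ for the entry of $\mathcal A$ at the multi-index $\mathbf d=(d_1,\dots,d_N)$. For a partition of $[N]$ into sets $\mathbf p$ and $\mathbf q$, the matricization $[\mathcal A]^{(p,q)}$ is the matrix that has $A_{\mathbf d}$ in row $(d_i)_{i\in\mathbf p}$ and column $(d_i)_{i\in\mathbf q}$.

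\textbf{CP decomposition:} \cite{carroll} The CP rank $\rank_{CP}(\mathcal A)$ is the least $Z$ for which there are vectors $\mathbf a^{z,i}$ with
\begin{equation}\label{cp}
A_{\mathbf d}=\sum_{z=1}^Z\ \prod_{i=1}^N a^{z,i}_{d_i}\qquad\text{for all }\mathbf d.
\end{equation}

\textbf{Tucker decomposition:} \cite{tucker} Fix sizes $J_1,\dots,J_N\in[M]$. A configuration
$$
w=(\mathcal G,\mathbf U^{(1)},\dots,\mathbf U^{(N)})
$$
consists of a core $\mathcal G=(g_{\mathbf j})\in\mathbb R^{J_1\times\cdots\times J_N}$ and factor matrices $\mathbf U^{(i)}\in\mathbb R^{M\times J_i}$. It generates the tensor $\mathcal A(w)\in\mathbb R^{M\times\cdots\times M}$ with entries
\begin{equation}\label{tucker}
A_{\mathbf d}(w)=\sum_{\mathbf j}g_{\mathbf j}\prod_{i=1}^N U^{(i)}_{d_i,j_i}.
\end{equation}
The configurations form a Euclidean space, which we equip with Lebesgue measure.

\subsection{Convolutional Networks}

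In the model of \cite{cohen,liu}, representation functions $f_1,\dots,f_M$ and a coefficient tensor $\mathcal A^y$ determine the score of class $y$:
$$
F_y(\mathbf x_1,\dots,\mathbf x_N)=\sum_{\mathbf d}A^y_{\mathbf d}\prod_{i=1}^N f_{d_i}(\mathbf x_i).
$$
A shallow network of width $Z$ stores $\mathcal A^y$ in the form \eqref{cp}, and a Tucker network stores it in the form \eqref{tucker}. When the $f_d$ are linearly independent, $F_y$ determines $\mathcal A^y$. A shallow network with the same representation functions then needs width at least $\rank_{CP}(\mathcal A^y)$ to compute $F_y$. From now on we fix a class and omit $y$.

\section{Tucker Network}

For a core $\mathcal G$, let $r(\mathcal G)=\max_{\mathbf p,\mathbf q}\rank[\mathcal G]^{(p,q)}$. Since the entries of the core are free, the largest value of this quantity is
\begin{equation}\label{r}
r=\max_{\mathcal G}r(\mathcal G)=\max_{\mathbf p,\mathbf q}\ \min\Big\{\prod_{i\in\mathbf p}J_i,\ \prod_{i\in\mathbf q}J_i\Big\}.
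\end{equation}
The first assertion below is the expressive power theorem \cite[Theorem 1]{liu}. The second is the step by which we prove it.

\begin{theorem}\label{main}
The configurations $w$ with $\rank_{CP}(\mathcal A(w))<r$ form a set of Lebesgue measure zero. Moreover, there is a nonzero configuration $v$ such that every line parallel to $v$ contains at most $(N+1)r$ of them.
\end{theorem}

The proof is in Appendix A.1. When $J_1=\cdots=J_N=J$, formula \eqref{r} gives $r=J^{\lfloor N/2\rfloor}$, which is the exponential bound of \cite{liu} for both even and odd $N$.

The condition $J_i\leq M$ is part of the setting of \cite{liu}, where $J_i$ is the rank of an unfolding with $M$ rows. It cannot be dropped: for $N=2$ and $J_1=J_2>M$, we would have $r>M\geq\rank_{CP}(\mathcal A)$.

The statement in \cite{liu} does not specify the core at which $r$ is evaluated. The proof there uses the maximum over all cores, as in \eqref{r}, and this choice gives the strongest bound. One may also read the statement with the core held fixed, and the same argument covers that reading.

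\begin{theorem}\label{fixed}
For every fixed core $\mathcal G$, we have $\rank_{CP}(\mathcal A(w))\geq r(\mathcal G)$ for almost every $(\mathbf U^{(1)},\dots,\mathbf U^{(N)})$.
\end{theorem}

\subsection{Connection with Earlier Proofs}

We know three other routes to the first assertion of Theorem \ref{main}. The first is the original proof, and the other two can be assembled from published tools. All of them, like ours, use the standard observation that a CP term has rank at most one in any matricization.

\textbf{Kronecker factorization.} Liu et al.\ \cite{liu} write $[\mathcal A]^{(p,q)}$ as $[\mathcal G]^{(p,q)}$ multiplied on each side by a Kronecker product of factor matrices. They compute the ranks of these products, deduce that the two matricizations have equal rank when the factors have full column rank, and apply the zero-set theorem to a minor of the core. Our proof has none of these four steps.

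\textbf{Reduction to the core.} If the factors have full column rank, their left inverses show that $\rank_{CP}(\mathcal A)=\rank_{CP}(\mathcal G)$; see Jiang et al.\ \cite[Theorem 2]{jiang} and de Silva and Lim \cite[Lemma 2.3]{desilva}. This avoids Kronecker products, but one must still show that the factors and a matricization of the core have full rank almost everywhere. Our proof needs no invariance theorem, and treats the core and all the factors in one formula.

\textbf{A single witness.} The method of \cite{bentkamp,khrulkov,levine} is the closest to ours, and we take from it the use of one minor and one witness built from identity matrices. Adapted to the Tucker format, it evaluates the minor at the witness and then invokes the multivariate zero-set theorem. The usual proof of that theorem is an induction on the number of variables, with a root count and Fubini's theorem at each step. Our identity \eqref{line} is no harder to check than the evaluation at the witness, and it makes that theorem unnecessary. One root count and one application of Fubini's theorem remain.

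The underlying fact about polynomials is classical: a form that is nonzero at $v$ has full degree on every line parallel to $v$. It is the device in the standard proof of Noether normalization over an infinite field \cite[Chapter 5, Exercise 16]{atiyah}. We claim only its use here, where it can be read directly from \eqref{tucker}.

\section{An Example}

Take $N=2$ and $J_1=J_2=M$, so that $r=M$ and $\mathcal A(w)=\mathbf U^{(1)}\mathcal G\,(\mathbf U^{(2)})^T$. With $v=(\mathbf I,\mathbf I,\mathbf I)$,
$$
\det\mathcal A(w+tv)=\det(\mathbf U^{(1)}+t\mathbf I)\,\det(\mathcal G+t\mathbf I)\,\det(\mathbf U^{(2)}+t\mathbf I).
$$
The rank is less than $r$ exactly when $-t$ is an eigenvalue of one of the three matrices. In this case our argument just says that a matrix has finitely many eigenvalues. If the $3M$ eigenvalues are real and distinct, the count $(N+1)r$ in Theorem \ref{main} is attained.

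\section{Conclusion}

We proved the expressive power theorem for the Tucker network by reading off one leading coefficient. The proof covers all orders $N\geq2$ and all core sizes $J_i\leq M$, with the core either free or fixed. It also bounds the number of exceptional configurations on every line in one direction.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
By the definition of $r$, there is a core $\mathcal H=(h_{\mathbf j})$ such that some $[\mathcal H]^{(p,q)}$ has a nonsingular $r\times r$ submatrix $\mathbf C$. Since $J_i\leq M$, the same row and column multi-indices select an $r\times r$ submatrix $\mathbf B(w)$ of $[\mathcal A(w)]^{(p,q)}$. Each term of \eqref{cp} is a function of the row index times a function of the column index, so it contributes a matrix of rank at most one to $\mathbf B(w)$. Hence $\rank_{CP}(\mathcal A(w))<r$ implies $\det\mathbf B(w)=0$.

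Let $v\neq0$ be the configuration with core $\mathcal H$ whose factor matrices have entries $\delta_{d,j}$, equal to $1$ if $d=j$ and $0$ otherwise. For every $w$ and every $\mathbf d\in[J_1]\times\cdots\times[J_N]$,
\begin{equation}\label{line}
A_{\mathbf d}(w+tv)=\sum_{\mathbf j}(g_{\mathbf j}+t\,h_{\mathbf j})\prod_{i=1}^N\big(U^{(i)}_{d_i,j_i}+t\,\delta_{d_i,j_i}\big)
=t^{N+1}h_{\mathbf d}+\text{lower powers of }t.
\end{equation}
Thus $\det\mathbf B(w+tv)$ is a polynomial in $t$ with leading term $t^{(N+1)r}\det\mathbf C$, and so has at most $(N+1)r$ roots. The closed set $\{w:\det\mathbf B(w)=0\}$ therefore meets every line parallel to $v$ in at most $(N+1)r$ points. By Fubini's theorem, in orthonormal coordinates with one axis along $v$, it has measure zero.
\end{proof}

\subsection{Proof of Theorem \ref{fixed}}

\begin{proof}
If $r(\mathcal G)=0$ there is nothing to prove. Otherwise choose $\mathbf C$ and $\mathbf B$ as above, with $\mathcal H=\mathcal G$ and with $r(\mathcal G)$ in place of $r$. Again $\det\mathbf B=0$ wherever the CP rank is less than $r(\mathcal G)$. Now add $t\,\delta_{d,j}$ to the entries of the factor matrices and leave the core unchanged. The right side of \eqref{line} becomes $t^Ng_{\mathbf d}$ plus lower powers of $t$, so $\det\mathbf B$ has leading term $t^{Nr(\mathcal G)}\det\mathbf C$. Its zero set meets each of these parallel lines in finitely many points, and Fubini's theorem in the space of factor matrices gives the claim.
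\end{proof}

\end{document}
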